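\documentclass[letterpaper, 10 pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\inte}{int}

\title{\LARGE \bf Admissible Actors for Accessible Analytic Systems:\\ An Exact Criterion for Near-Optimality in the Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy policies of stabilizing value iteration may be discontinuous, whereas an actor is continuous. This study determines when a continuous, time-invariant actor can be nearly optimal in the mean and still stabilize every initial state. The system is discrete-time, real analytic, and accessible, has at least two states, and possesses an admissible policy. It need not be affine in the control, and it may have a single input. For the unconstrained problem with global stability, admissible policies approach the optimal mean cost for every utility function \textit{if and only if} the equilibria and the closed two-step trajectories form sets of codimension at least two. Control-affine systems with a controllable linearization always meet this criterion. Under the two-step condition alone, and with open state and input constraints, the best performance reachable by adapting the actor continuously without losing admissibility is identified exactly, as the limit of a restricted value iteration. It is approached along a path on which the mean cost never exceeds its initial value by more than a prescribed tolerance. These are existence results, and they do not bound the size of the actor.
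\end{abstract}

\section{Introduction}
Adaptive/approximate dynamic programming (ADP) represents the value function by a critic and the control policy by an actor. Its analyses are built on \textit{admissible} policies, which are continuous, stabilizing, and of finite cost, \cite{AlTamimi}. Heydari \cite{Heydari} showed that value iteration (VI) started from an admissible policy converges to the optimal solution, and that its greedy policies stabilize the system whether they are held fixed or allowed to evolve. Errors in the critic were treated in \cite{Heydari,Heydari2,Postoyan}, and stopping criteria in \cite{Granzotto}.

These guarantees concern the minimizer in the Bellman equation. As noted in \cite{Heydari}, the minimizer may be discontinuous, and the effect of replacing it with an actor was left there for separate study. An analysis through a uniform bound on the error of the actor does not settle the matter, because that error cannot be small at a jump. A continuous actor has to pass through intermediate controls which the Bellman equation never selected, and these may create equilibria or cycles. It is therefore unclear whether the object which ADP tries to learn, an admissible and nearly optimal actor, exists at all. It is also unclear whether such an actor can be reached from the initial policy without losing stability on the way.

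The closest results known to the author are in continuous time. Kunisch and Walter \cite{KW} obtained nearly optimal neural feedback laws when the value function is smooth. Kunisch and V\'asquez-Varas \cite{KV} covered non-smooth value functions for control-affine systems. Under regularity and Lyapunov-type hypotheses, their smooth laws are nearly optimal in $L^p$ over finite horizons which tend to infinity. This does not make any one of the laws asymptotically stabilizing. Smooth policies are nearly optimal for a wide class of controlled diffusions, \cite{PY}, while the nearly optimal stabilizers of \cite{AB} are discontinuous. As for paths, the benign landscape of linear-quadratic problems is surveyed in \cite{Hu}, improving paths in finite Markov decision processes are given in \cite{MM}, and connectedness of spaces of stable vector fields is studied in \cite{Kvalheim}.

This study answers both questions for real analytic, accessible systems with at least two states and an admissible policy. The system is said to have a \textit{wall} of period $q$ if its closed $q$-step trajectories contain a hypersurface of the space of all $q$-step trajectories.

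The first contribution (Theorem \ref{Thm_Main}) applies when there is no wall of period two, and it allows state and input constraints. During admissible training, the control at a given state can never cross a value which freezes that state or violates a constraint. It is proved that this is the \textit{only} restriction on mean performance. The optimum of the problem so restricted is approached in every $L^p$, $p<\infty$, through admissible policies, with an arbitrarily small rise of the mean cost above its initial value. The system also remains stable if the actor evolves along this path during operation (Theorem \ref{Thm_Evolving}).

The second contribution (Theorem \ref{Thm_Criterion}) is a necessary and sufficient condition for the unconstrained problem. Globally admissible policies approach the optimal mean cost for every utility exactly when there is no wall of period one or two. Longer cycles and more complicated recurrence impose no further condition. Beyond accessibility from a single state, no rank condition is needed. In particular, for a control-affine system it suffices that the linearization at the origin be controllable, however the input matrix degenerates elsewhere (Theorem \ref{Thm_Affine}).

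The necessity proof uses a connectedness argument of a kind familiar from the problem of uniting controllers, \cite{PP}. The role of period two recalls Coppel's theorem on maps of an interval, \cite{Coppel}. Sufficiency is the harder part. It uses Besicovitch's projection theorem to steer all trajectories created by the intermediate controls into a set of measure zero.

Section II formulates the problem, and Section III introduces the restricted VI. Sections IV and V analyze admissible training and the optimality gap, respectively. Section VI concludes the study.

\section{Problem Formulation}
Consider the system and the cost function
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad J=\sum_{k=0}^\infty U(x_k,u_k), \label{Dynamics}
\end{equation}
where $f:\R^n\times\R^m\to\R^n$ is real analytic and $f(0,0)=0$. A \textit{utility} $U$ is any continuous positive definite function of $(x,u)$. Let $A=\partial f/\partial x$ and $B=\partial f/\partial u$, and let $A_k,B_k$ be their values at $(x_k,u_k)$. For a policy $h$, write $F_h(x)=f(x,h(x))$, and let $V_h(x)$ be the cost of its trajectory from $x$. Lebesgue measure is denoted by $\vol$, and the terms `null' and `a.e.' refer to it.

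The region of interest is an open set $\Omega\ni0$. The \textit{feasible} pairs $(x,u)$ form an open set $\mathcal Z\subset\Omega\times\R^m$ with $f(\mathcal Z)\subset\Omega$. For example, $\Omega$ may be the region of attraction of a known policy, with $\mathcal Z$ consisting of all pairs which keep the state in $\Omega$. The problem is \textit{unconstrained} if $\Omega=\R^n$ and $\mathcal Z=\R^{n+m}$.

\begin{Def}
A policy $h:\Omega\to\R^m$ is admissible if a) it is locally Lipschitz, $h(0)=0$, and its graph lies in $\mathcal Z$, b) the origin is Lyapunov stable under $F_h$ and attracts every point of $\Omega$, and c) $V_h$ is finite and continuous. A training path is a family $(h_t)_{t\in[0,1]}$ of admissible policies with $h_t(x)$ continuous in $(t,x)$.
\end{Def}

This is the admissibility of \cite{Heydari,Heydari2}, stated on an open invariant region.

\begin{Def}
Let $\Pi_q$ be the set of $(x_0,u_0,\dots,u_{q-1})\in\R^{n+qm}$ for which $x_q=x_0$. The system has a wall of period $q$ if $\Pi_q$ contains a submanifold of codimension one.
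\end{Def}

An analytic set is a countable union of analytic submanifolds. In the absence of a wall, those forming $\Pi_q$ all have codimension at least two. The following assumptions apply to all lemmas and theorems below.

\begin{Assumption}\label{A_Adm}
There is an admissible policy $h^{-1}$. Its value function is denoted by $V^0$.
\end{Assumption}

\begin{Assumption}\label{A_Acc}
One has $n\ge2$, and the system is accessible: for some $x_0$ and $N$, the set of states $x_N$ reachable with unconstrained inputs has nonempty interior.
\end{Assumption}

Accessibility, \cite{JS}, holds in particular if the linearization at the origin is controllable. Call a triple $(x_0,u_0,u_1)$ \textit{regular} if either $\rank B_1\ge2$, or $\rank B_0=\rank B_1=1$ and $\rank[A_1B_0,B_1]=2$.

\begin{Lem}\label{Lem_Generic}
For a.e. $(x,u)$ one has $B\neq0$ and $\rank[A,B]=n$. Preimages of null sets under $f$ are null, and a.e. triple is regular.
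\end{Lem}
\textit{Proof}: By Sard's theorem, the matrix
\begin{equation}
[A_{N-1}\cdots A_1B_0,\ \dots,\ A_{N-1}B_{N-2},\ B_{N-1}] \label{Ctrb}
\end{equation}
has rank $n$ somewhere. Hence $B\ne0$ and $\rank[A,B]=n$ each hold somewhere, and by analyticity a.e. Thus $f$ is a submersion a.e., which gives the claim on preimages. Consequently, a property of a.e. pair holds at each step of a.e. trajectory. If $\rank B\ge2$ somewhere, this holds a.e. and the proof is complete. Otherwise $\rank B=1$ a.e. If $\rank[A_1B_0,B_1]\le1$ identically, then (\ref{Ctrb}) has rank one a.e., contradicting $n\ge2$. So this rank is two somewhere, and hence a.e. \qed

\section{ADP-based Solutions}
The optimal value $V^*(x_0)$ is the infimum of $J$ over feasible trajectories which converge to the origin. Stabilizing VI computes it by iterating the Bellman operator from $V^0$. To account for the continuity of training, the minimization will be restricted.

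For $x\in\Omega\setminus\{0\}$, let $C(x)$ be the connected component containing $h^{-1}(x)$ of the open set
\begin{equation}
\{u:\ (x,u)\in\mathcal Z,\ f(x,u)\ne x\}, \label{Slice}
\end{equation}
and let $C(0)=\{0\}$. The \textit{restricted VI} is
\begin{equation}
V^{i+1}(x)=\inf_{u\in C(x)}\Big(U(x,u)+V^i\big(f(x,u)\big)\Big). \label{VI}
\end{equation}
Let $V^\sharp(x_0)$ be the infimum of $J$ over trajectories with $u_k\in C(x_k)$ and $x_k\to0$.

\begin{Lem}\label{Lem_VI}
The set $\mathcal C=\{(x,u):x\ne0,\ u\in C(x)\}$ is open. The functions $V^i$ are upper semicontinuous and decrease pointwise to $V^\sharp$. Along every training path from $h^{-1}$, one has $h_t(x)\in C(x)$ and $V_{h_t}(x)\ge V^\sharp(x)$ for all $t$ and $x$.
\end{Lem}
\textit{Proof}: A path in (\ref{Slice}) from $h^{-1}(x)$ to $u$ has a neighborhood which stays in (\ref{Slice}) when $x$ is varied slightly. So $\mathcal C$ is open.

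By (\ref{VI}), $V^i$ is the infimum of the cost of $i$ restricted steps followed by $h^{-1}$. Hence $V^\sharp\le V^{i+1}\le V^i$. For any restricted trajectory converging to the origin, $V^i(x_0)\le J+V^0(x_i)\to J$, which proves the convergence. Upper semicontinuity follows by induction, from the openness of $\mathcal C$ at $x\neq 0$ and from $0\le V^i\le V^0$ at $x=0$.

Finally, an admissible closed loop has no nonzero fixed point. So for $x\ne0$ the curve $t\mapsto h_t(x)$ lies in (\ref{Slice}), and therefore in $C(x)$. \qed

The convergence argument is that of \cite{Heydari,Bertsekas}. With all feasible controls in place of $C(x)$, it shows that the ordinary iterates are upper semicontinuous and decrease to $V^*$.

\section{Analysis of Admissible Training}
This section shows that the lower bound $V^\sharp$ is approached in the mean when there is no wall of period two. A standard fact will be used repeatedly: under an admissible policy, trajectories from a compact set $S\subset\Omega$ converge uniformly. The forward orbit of $S$, together with the origin, is therefore compact. It is null if $S$ is null, because $F_h$ is locally Lipschitz.

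\begin{Lem}\label{Lem_Robust}
Let $h$ be admissible, let $H\subset\Omega\setminus\{0\}$ and $X\subset\Omega$ be compact, and let $\epsilon>0$. There is $\delta>0$ such that every locally Lipschitz $h'$ with $h'=h$ outside $H$ and $|h'-h|\le\delta$ is admissible and satisfies
\[
|V_{h'}-V_h|\le\epsilon,\qquad |F_{h'}^k-F_h^k|\le\epsilon\quad\text{on }X,\ \forall k.
\]
Trajectories obtained by switching arbitrarily among such policies converge to the origin.
\end{Lem}
\textit{Proof}: Assume $X\supset H$. Select an open ball $O$ about the origin on which $V_h<\epsilon/3$, and from which the trajectories of $h$ avoid $H$ and have norm below $\epsilon/2$. Select $T$ with $F_h^T(X)\subset O$. For small $\delta$, the perturbed policies are feasible, and the first $T$ steps from $X$ are uniformly close to those of $h$, even under switching. They end in $O$, after which the perturbation is never met. This gives the estimates.

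Any perturbed trajectory either avoids $H$ and is a trajectory of $h$, or meets $H$ and enters $O$ within $T$ steps. So it converges. Near any state, $V_{h'}$ is a finite sum of utilities plus $V_h$ at a point of $O$, and so it is continuous. \qed

A \textit{small change} of $h$ means a perturbation of this kind, with $\delta$ as small as needed. Using a cutoff function, a small change can make $h$ smooth, or add a small constant to it, near any compact subset of $\Omega\setminus\{0\}$.

Fix $p\in[1,\infty)$. An \textit{$\epsilon$-path on $X$} from $h$ is a training path with $h_0=h$, independent of $t$ outside a compact subset of $\Omega\setminus\{0\}$, such that
\begin{equation}
\|(V_{h_t}-V_h)_+\|_{L^p(X)}\le\epsilon,\quad\forall t. \label{EpsPath}
\end{equation}
Tolerances add when paths are concatenated. By Lemma \ref{Lem_Robust}, the segment from $h$ to a small change of $h$ is an $\epsilon$-path.

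The difficulty lies in large changes. If the control is moved to a new value on most of a cube, the intermediate controls send each state along a whole curve of possible successors. These curves fill an open set, from which the system may return to the cube again and again. The plan is to flatten most of the curves into a null set by two small changes, and then to leave the policy untouched on the orbit of that set. The first change is built from a planar set which meets every vertical line but very few other lines.

\begin{Lem}\label{Lem_Blind}
There is a compact set $\mathcal K\subset\R^2$ with the following properties, where $N_\rho$ is the closed $\rho$-neighborhood of $\mathcal K+\mathbb Z^2$.

a) Let $\pi_\rho(v)$ be the probability that the segment $\theta+[-1,1]v$ meets $N_\rho$, for $\theta$ uniform in $[0,1]^2$. Then $\pi_\rho(v)\to0$ as $\rho\to0$, for $v=0$ and for a.e. $v\in\R^2$.

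b) For each $\rho>0$ there is a smooth function $\Phi(a,b)$ such that $|\Phi(a,b)-b|\le1$, $\partial_a\Phi$ is bounded, and $\partial_b\Phi=0$ outside $N_\rho$.
\end{Lem}
\textit{Proof}: Let $\Gamma=\{\sum_{j\ge1}d_j4^{-j}:d_j\in\{0,1\}\}$. The four-corner Cantor set $\Gamma\times\Gamma$ has a null projection in a.e. direction, by Besicovitch's projection theorem, \cite[Ch.~18]{Mattila}. The same holds for its linear image $\mathcal K=\{(c+2c',c):c,c'\in\Gamma\}$. Thus $\mathcal K+[-1,1]v$ is null for $v=0$ and a.e. $v$. Part a) follows by continuity of measure.

The sums $c+2c'$ fill $[0,1]$, so every vertical line meets $\mathcal K+\mathbb Z^2$. Take a smooth $\mathbb Z^2$-periodic function $\chi\ge0$ which is positive on this set and zero outside $N_\rho$. Then
\[
\Phi(a,b)=\int_0^b\chi(a,t)\,dt\Big/\int_0^1\chi(a,t)\,dt
\]
is non-decreasing in $b$ and equals $b$ at integer $b$, and $\Phi-b$ is periodic. This gives b). \qed

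\begin{Lem}\label{Lem_Clear}
Let $h$ be admissible and let $D\subset\Omega\setminus\{0\}$ be a closed cube. Let $u(x,s)$ be smooth on $D\times[0,1]$, with $(x,u(x,s))$ feasible. Put $\gamma(x,s)=f(x,u(x,s))$ and $E=\gamma(D\times[0,1])$. Assume that
\begin{align}
E\cap D&=\emptyset, \label{NoRet1}\\
F_h(E)\cap D&=\emptyset, \label{NoRet2}
\end{align}
and that $(x,u(x,s),u')$ is regular for a.e. $(x,s,u')$. Then, for every $\epsilon>0$, there are a small change $\tilde h$ of $h$, equal to $h$ on $D$, and a compact $K\subset D$ with $\vol(D\setminus K)<\epsilon$, such that no trajectory of $\tilde h$ starting in $\gamma(K\times[0,1])$ ever meets $K$.
\end{Lem}
\textit{Proof}: Say that $K$ \textit{clears} a compact set $P\subset D\times[0,1]$ if the trajectory from $\gamma(x,s)$ avoids $K$ whenever $(x,s)\in P$ and $x\in K$. This property survives shrinking $K$. By Lemma \ref{Lem_Robust} it also survives further small changes. It is therefore enough to clear finitely many sets one after another, each at an arbitrarily small loss of volume.

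\textit{Step 1: Localization.} Select a closed ball $O$ about the origin from which trajectories avoid $D$. Let $H\subset\Omega$ be a compact neighborhood of $(E\cup F_h(E))\setminus\inte O$, disjoint from $D\cup\{0\}$. Make $h$ smooth near $H$ and add a small constant there. By Lemma \ref{Lem_Generic} and Fubini's theorem, the constant can be selected so that
\[
S=\{y\in H: B(y,h(y))=0\}
\]
is null. Take a compact $K\subset D$ of nearly full volume which misses the orbit of $S$. By (\ref{NoRet1}) and (\ref{NoRet2}), it clears the set where $\gamma$ or $F_h\circ\gamma$ lies in $S\cup O$. By compactness, it also clears a closed neighborhood of that set.

At each remaining $(x,s)$, the states $y=\gamma(x,s)$ and $z=F_h(y)$ lie in $\inte H\setminus S$. They are distinct because $h$ is admissible. The remaining points are therefore covered by finitely many closed boxes $P=D'\times I$, each having disjoint closed balls $E_1,E_2\subset\inte H$ such that
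\[
\gamma(P)\subset\inte E_1,\qquad F_h(\gamma(P))\subset\inte E_2,
\]
together with vectors $e,e'\in\R^m$ and a linear functional $\psi$ such that
\[
\begin{aligned}
\xi(y):=B(y,h(y))e&\ne0&&\text{on }E_1,\\
\psi B(z,h(z))e'&>0&&\text{on }E_2.
\end{aligned}
\]
These properties survive small changes. It remains to clear one such box.

\textit{Step 2: Planar coordinates.} Add a small constant to $h$ near $E_1$ so that $(x,u(x,s),h(\gamma(x,s)))$ is regular for a.e. $(x,s)\in P$. Write $F$ for the resulting closed loop, and let
\[
\tau(x,s)=\partial_s\big[F(\gamma(x,s))\big]=(A_1+B_1Dh)B_0\,\partial_su.
\]
At a regular triple, $\tau$ is either zero or not parallel to $B_1e$ for a.e. $e$. This is clear if $\rank B_1\ge2$. In the other case, a nonzero $B_0\partial_su$ spans the range of $B_0$, so $\tau$ is outside the range of $B_1$. By Fubini's theorem, after adjusting $e$ slightly, $\tau$ is zero or not parallel to $\xi(\gamma)$ a.e. in $P$.

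For $z\in\R^n$, let $z^\perp$ be its component orthogonal to $\xi(y)$. For $c_1,c_2\in\R^n$, define the linear map
\[
\Lambda(y)z=\big(c_1^Tz^\perp,\ c_2^Tz^\perp+\xi(y)^Tz/|\xi(y)|^2\big).
\]
Then $\Lambda(y)\xi(y)=(0,1)$. If $\tau^\perp\ne0$, the map $(c_1,c_2)\mapsto\Lambda\tau$ is an affine surjection onto $\R^2$. Hence $c_1,c_2$ can be fixed so that Lemma \ref{Lem_Blind}a) applies to $v(x,s)=\Lambda(\gamma)\tau$ a.e. in $P$.

\textit{Step 3: The first change.} Fix $\eta>0$. By dominated convergence, select $\rho$ with
\begin{equation}
\int_P\pi_{3\rho}\big(v(x,s)\big)\,dx\,ds\le\eta. \label{Favard}
\end{equation}
Take $\Phi$ from Lemma \ref{Lem_Blind}b), and put $M=\sup|\partial_a\Phi|$ and $\kappa=\min\{\rho/2,\,1/(3M+3)\}$.

Cover $\gamma(P)$ by cubes $Y\subset E_1$ of a grid whose faces have a null preimage in $P$. Let $\Lambda_Y$ be the value of $\Lambda$ at the center of $Y$. The grid is taken so fine that $|\Lambda_Y\xi-(0,1)|\le\kappa/2$ on $Y$, and $|\Lambda_Y\tau-v|\le\rho/2$ whenever $\gamma\in Y$. Select open cubes $Y'$, with closures in $\inte Y$, such that $\gamma\in\bigcup Y'$ outside a subset of $P$ of volume at most $\eta$.

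For $\delta>0$, $\theta\in[0,1]^2$, and $y\in Y$, let
\[
\big(a(y,t),b(y,t)\big)=\theta+\delta^{-1}\Lambda_Yf\big(y,h(y)+\delta te\big).
\]
For small $\delta$ one has $|\partial_t(a,b)-(0,1)|\le\kappa$ when $|t|\le2$. Consider the equation
\begin{equation}
b(y,t)-\Phi\big(a(y,t),b(y,0)\big)=0. \label{Implicit}
\end{equation}
Its left side has modulus at most one at $t=0$, and its $t$-derivative is at least $1-\kappa-M\kappa\ge2/3$. So it has a unique root $t(y)\in[-3/2,3/2]$, which is smooth in $y$. Add $\delta t(y)e$ to $h$ on each $Y$, multiplied by a smooth cutoff which equals one on $Y'$ and is supported in $\inte Y$. This is a small change. Call its closed loop $F_1$.

Let $R$ be the open set of $y\in\bigcup Y'$ for which $(a(y,t(y)),b(y,0))\notin N_\rho$. Differentiating (\ref{Implicit}) on $R$, where $\partial_b\Phi=0$, gives
\[
(-\partial_a\Phi,\,1)\,\Lambda_Y\,DF_1(y)=0.
\]
The row vector multiplying $DF_1$ is nonzero, since it takes the value one on $\xi$ at the center of $Y$. Thus $DF_1$ is singular on $R$, and $F_1(R)$ is null by Sard's theorem.

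\textit{Step 4: The part of a curve outside $R$.} Call $(x,s)\in P$ \textit{marked} if $\gamma(x,s')\notin R$ for some $s'\in I$ with $|s'-s|\le\delta$. Fix $(x,s)$ with $y=\gamma(x,s)\in Y'$, and let $y'=\gamma(x,s+\delta\sigma)$ with $|\sigma|\le1$. As $\delta\to0$, one has $y'\in Y'$ and
\[
(a,b)(y',0)=(a,b)(y,0)+\sigma\Lambda_Y\tau+o(1),
\]
uniformly in $\sigma$ and $\theta$. Also $|a(y',t(y'))-a(y',0)|\le3\rho/4$. Hence, for small $\delta$, the point can be marked only if the segment $(a,b)(y,0)+[-1,1]v$ meets $N_{3\rho}$. For uniform $\theta$, this event has probability $\pi_{3\rho}(v)$.

By (\ref{Favard}) and Fatou's lemma, the expected volume of the marked set has limit superior at most $2\eta$. So for every small $\delta$ one can fix $\theta$ such that
\begin{equation}
\int_{D'}\ell(x)\,dx\le3\eta, \label{Marked}
\end{equation}
where $\ell(x)$ is the length of the set of $s$ with $(x,s)$ marked.

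Let $I_x=\{s\in I:\gamma(x,s)\notin R\}$. A maximal subset of $I_x$ with mutual distances greater than $2\delta$ has at most $\ell(x)/\delta$ points. So $I_x$ is covered by that many intervals of length $4\delta$. The maps $F\circ\gamma$ and $\psi F$ are Lipschitz, and $|F_1-F|$ is at most a fixed multiple of $\delta$. Therefore the sets
\[
J_x=\psi F\big(F_1(\gamma(x,I_x))\big)\subset\R
\]
have length at most $L\ell(x)$. The constant $L$ does not depend on $\eta$ or on any choice made after Step 2.

\textit{Step 5: The second change.} Let $d>0$. A uniformly shifted copy of the lattice $d\mathbb Z$ meets $J_x$ with probability at most $L\ell(x)/d$. By (\ref{Marked}), some shift misses $J_x$ for all $x$ in a compact set $K'\subset D'$ with $\vol(D'\setminus K')\le4L\eta/d$.

The union of the $J_x$ over $K'$ is compact, so it has positive distance from this lattice. There is thus a smooth $\beta:\R\to\R$ with $|\beta(r)-r|\le d$ which takes finitely many values on the union. For small $d$ and $z\in E_2$, the equation
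\[
\psi f\big(z,h(z)+te'\big)=\beta\big(\psi F(z)\big)
\]
has a smooth solution $t(z)=O(d)$. Add $t(z)e'$ to the policy, with a cutoff supported in $E_2$ and equal to one on $F_1(\gamma(P))$. Call the new closed loop $F_2$. It agrees with $F_1$ on $E_1$. Selecting first $d$, then $\eta\ll d$, and finally $\delta$, makes both changes and the lost volume as small as required.

For $x\in K'$ and $s\in I$, the state $F_2^2(\gamma(x,s))$ lies in the null set $F_2(F_1(R))$ if $s\notin I_x$. It lies in one of finitely many level sets of $\psi$ if $s\in I_x$. Hence $F_2^2(\gamma(K'\times I))$ is compact and null. Remove its orbit and $D'\setminus K'$ from $K$, and pass to a compact subset of nearly the same volume. Since $E_1$ and $E_2$ miss $D$, the result clears $P$. \qed

The next step is to carry out a local Bellman update within the admissible policies. A \textit{patch} $(D,g)$ consists of a closed cube $D$ and an affine policy $g$ whose graph over $D$ lies in $\mathcal C$, such that the Jacobian of $F_g$ is invertible on $D$. Write
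\[
T_gV(x)=U(x,g(x))+V(F_g(x)).
\]
Given a compact $X\subset\Omega$, an \textit{$\epsilon$-update} of $h$ on the patch is an $\epsilon$-path on $X$ from $h$ to some $h'$ such that $|h'-h|\le\epsilon$ outside $D$, and $V_{h'}\le T_gV_h+\epsilon$ on $D$ outside a set of volume at most $\epsilon$.

Updates can be chained. Suppose that $h^{(j)}$ is an $\epsilon'$-update of $h^{(j-1)}$ on $(D_j,g_j)$ for $j=1,\dots,N$, and that $X$ contains every $D_j$ and $F_{g_j}(D_j)$. With $W_j=V_{h^{(j)}}$, one has on $D_j$
\[
\begin{split}
W_N-T_{g_j}W_0={}&(W_N-W_j)+(W_j-T_{g_j}W_{j-1})\\
&+(W_{j-1}-W_0)\circ F_{g_j}.
\end{split}
\]
Taking preimages in $D_j$ under $F_{g_j}$ increases volume by at most a fixed factor. So (\ref{EpsPath}) and Markov's inequality give
\begin{equation}
(W_N-T_{g_j}W_0)_+\to0\ \text{ in measure on }D_j \label{Chain}
\end{equation}
as $\epsilon'\to0$, at a rate depending only on the patches and on $p$.

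\begin{Lem}\label{Lem_Update}
Assume that there is no wall of period two. Let $h$ be admissible with $h(x)\in C(x)$ for all $x$. Then $h$ has an $\epsilon$-update on every patch, for every compact $X\subset\Omega$ and every $\epsilon>0$.
\end{Lem}
\textit{Proof}: Enlarge $X$ to contain neighborhoods of $D$ and $F_g(D)$. By Lemma \ref{Lem_Robust} and continuity of $V_h$, one may first make a small change of $h$, and may replace $g$ by $g+v$ for a small $v\in\R^m$. The controls used will have the form
\begin{equation}
u(x,s)=(1-s)h(x)+sg(x)+c(s), \label{Homotopy}
\end{equation}
where $c$ is smooth and $c(0)=c(1)=0$. Three cases of increasing generality are treated.

\textit{Case 1: Some feasible (\ref{Homotopy}) satisfies (\ref{NoRet1}) and (\ref{NoRet2}).} Make $h$ smooth near $D$. Replacing $g$ by $g+v$ adds $sv$ to (\ref{Homotopy}). So, by Lemma \ref{Lem_Generic}, the regularity hypothesis of Lemma \ref{Lem_Clear} holds for a.e. small $v$. Fix such a $v$ and take $\tilde h$ and $K$ from that lemma. Define
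\[
\Delta(x,s)=U(x,u(x,s))+V_{\tilde h}(\gamma(x,s))-V_{\tilde h}(x).
\]
Then $\Delta(x,0)=0$, and $|\Delta|\le M$ for some $M$. Let $G=\{x\in\inte D:\Delta(x,1)<0\}$, and define a measure on $D$ by
\[
\nu(S)=\sum_{k\ge0}\vol\{x_0\in X:F_{\tilde h}^k(x_0)\in S\}.
\]
It is finite, because only finitely many terms are nonzero. Select a compact $K_0\subset K\cap G$, of nearly the same volume as $K\cap G$, on which $\nu$ is absolutely continuous. Let $W$ be an open neighborhood of $K_0$ with closure in $G$. If $W$ is small enough, the conclusion of Lemma \ref{Lem_Clear} holds for its closure, and $\nu(W\setminus K_0)$ is as small as desired.

For a Lipschitz function $\varphi$ with values in $[0,1]$ which vanishes outside $W$, let $h_\varphi(x)=u(x,\varphi(x))$ on $W$ and $h_\varphi=\tilde h$ elsewhere. A trajectory of $h_\varphi$ follows $\tilde h$ until it first visits some $x\in W$, if it ever does. It then moves to $\gamma(x,\varphi(x))$ and follows $\tilde h$ without returning to $W$. So $h_\varphi$ is admissible, and the cost of this trajectory differs from that of $\tilde h$ by $\Delta(x,\varphi(x))$. The difference is non-positive when $\varphi(x)\in\{0,1\}$. Hence
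\begin{equation}
\int_X(V_{h_\varphi}-V_{\tilde h})_+^p\,dx\le M^p\,\nu\{0<\varphi<1\}. \label{Ridge}
\end{equation}

Fix $\varphi$ equal to one on $K_0$. Pass from zero to $\varphi$ through the functions
\[
\varphi(x)\min\big\{1,(r-x^{(1)})_+/\lambda\big\},
\]
where $x^{(1)}$ is the first coordinate and $r$ increases. For each of them, the set in (\ref{Ridge}) lies in the union of $W\setminus K_0$ and the part of $K_0$ in a slab of width $\lambda$. By absolute continuity, its $\nu$-measure is uniformly small when $\lambda$ is small. This gives the required path to $h'=h_\varphi$.

On $K_0$ one has $V_{h'}=T_gV_{\tilde h}$. On $\inte D\setminus G$ one has $V_{h'}\le V_{\tilde h}\le T_gV_{\tilde h}$, outside a set of volume at most $\nu(W\setminus K_0)$. The set $G\setminus K_0$ has small volume. So $h'$ is an $\epsilon$-update.

\textit{Case 2: Some feasible (\ref{Homotopy}) satisfies (\ref{NoRet1}).} Select a closed ball $O$ about the origin with $F_h(O)\cap D=\emptyset$. Make $h$ smooth near $D$ and near $E\setminus\inte O$. Add a small constant $w$ to $h$ near the latter set, leaving $h$ unchanged on $D$, and replace $g$ by $g+v$.

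Consider a return $F_h(\gamma(x,s))=x$. It cannot occur with $\gamma\in O$. It cannot occur with $s=0$ either, since the policy is admissible. For $s>0$ and $\gamma\notin O$, the map
\[
(x,s,v,w)\mapsto\big(x,\,s,\,u(x,s),\,h(\gamma(x,s))\big)
\]
is a local diffeomorphism. A return means that its image, with $s$ omitted, lies in $\Pi_2$. The returns thus lie in countably many submanifolds of codimension at least two, whose projection to $(x,v,w)$ is null.

Fix small $v,w$ for which a.e. $x\in D$ has no return at any $s$. By compactness of $[0,1]$, all small cubes near such an $x$ satisfy (\ref{NoRet2}). Cover $D$, up to volume $\epsilon/2$, by finitely many disjoint closed cubes $D_j\subset D$ satisfying (\ref{NoRet1}) and (\ref{NoRet2}). Apply Case 1 to them in turn, with a tolerance $\epsilon'$. The two conditions for $D_j$ are open and involve the policy only on $D_j$ and near $E$. Each earlier update changes it there by at most $\epsilon'$. So the conditions persist for small $\epsilon'$, and (\ref{Chain}) gives the $\epsilon$-update.

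\textit{Case 3: The general case.} For $x\in D$, both $h(x)$ and $g(x)$ lie in the open connected set $C(x)$. Select $c$ so that (\ref{Homotopy}) stays in $C(x)$ at this $x$. Then $\gamma(x,s)\ne x$ for all $s$, so Case 2 applies to all small cubes near $x$. Cover most of $D$ by finitely many disjoint such cubes, and chain the updates as in Case 2. \qed

\begin{Thm}\label{Thm_Main}
Let $f$ be analytic, let Assumptions \ref{A_Adm} and \ref{A_Acc} hold, and assume that there is no wall of period two. For every compact $X\subset\Omega$, $p\in[1,\infty)$, and $\epsilon>0$, there is a training path from $h^{-1}$, equal to $h^{-1}$ outside a compact subset of $\Omega\setminus\{0\}$, such that
\begin{align}
\|(V_{h_t}-V^0)_+\|_{L^p(X)}&\le\epsilon,\quad\forall t, \label{NoBarrier}\\
\|V_{h_1}-V^\sharp\|_{L^p(X)}&\le\epsilon. \label{NearOpt}
\end{align}
No training path from $h^{-1}$ attains a cost below $V^\sharp$ at any state.
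\end{Thm}
\textit{Proof}: The last statement is in Lemma \ref{Lem_VI}. The following claim is proved by induction on $i$. For every compact $X$ and $\epsilon>0$, there is an $\epsilon$-path on $X$ from $h^{-1}$ to a policy $h$ with $V_h\le V^i+\epsilon$ on $X$ outside a set of volume at most $\epsilon$. The case $i=0$ is trivial. Assume the claim for $i$.

For a.e. $x$, the controls $u$ with $\rank[A,B]=n$ are dense in $C(x)$. For such a $u$ there is a matrix $L$ with $A+BL$ invertible: let $L$ vanish on a complement of $\ker A$, and let $BL$ map $\ker A$ onto a complement of the range of $A$. Affine policies close to $x'\mapsto u+L(x'-x)$ then form patches on small cubes about $x$. By upper semicontinuity of $V^i$, it follows that $V^{i+1}(x)$ is the infimum of $T_gV^i(x)$ over the countably many patches with rational data and $x\in D$.

Hence there are finitely many patches such that
\[
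\min_{j:\,x\in D_j}T_{g_j}V^i(x)\le V^{i+1}(x)+\epsilon/2
\]
on $X$, outside a set of volume at most $\epsilon/2$. Let $X'$ be the union of $X$ and all $D_j$ and $F_{g_j}(D_j)$. Apply the claim for $i$ on $X'$ with tolerance $\epsilon'$, and continue with an $\epsilon'$-update on each patch, by Lemmas \ref{Lem_VI} and \ref{Lem_Update}. Call the result $h'$. By (\ref{Chain}) and the same bound on preimages, $(V_{h'}-T_{g_j}V^i)_+\to0$ in measure on $D_j$ as $\epsilon'\to0$. This proves the claim for $i+1$.

By dominated convergence, select $i$ with $\|V^i-V^\sharp\|_{L^p(X)}\le\epsilon/2$. Apply the claim with tolerance $\epsilon'$, and let $S$ be its exceptional set. Then, on $X$,
\[
0\le V_h-V^\sharp\le V^i-V^\sharp+\epsilon'+V^0\mathbf 1_S+(V_h-V^0)_+.
\]
A small $\epsilon'$ gives (\ref{NoBarrier}) and (\ref{NearOpt}). \qed

The final policy can be realized by a standard approximator. Let $\zeta$ be a smooth cutoff, compactly supported in $\Omega\setminus\{0\}$ and equal to one where $h_1\ne h^{-1}$. A smooth neural network $\mathcal N$ can approximate $h_1-h^{-1}$ uniformly on the support of $\zeta$, \cite{Hornik}. By Lemma \ref{Lem_Robust}, $h^{-1}+\zeta\mathcal N$ is then admissible and satisfies (\ref{NearOpt}) with $2\epsilon$.

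As emphasized in \cite{Heydari}, stability under each policy does not by itself give stability under an evolving policy. Here the latter holds at any speed of adaptation.

\begin{Thm}\label{Thm_Evolving}
Let $(h_t)$ be a path given by Theorem \ref{Thm_Main}, and let $(t_k)$ be any non-decreasing sequence in $[0,1]$. Under $u_k=h_{t_k}(x_k)$, the origin is stable, and every trajectory from $\Omega$ is feasible and converges to the origin.
\end{Thm}
\textit{Proof}: Each $h_t$ is feasible and equals $h^{-1}$ near the origin, which gives feasibility and stability. Let $t_\infty=\lim t_k$. The policies $h_{t_k}$ converge uniformly to $h_{t_\infty}$ and agree with it outside one compact subset of $\Omega\setminus\{0\}$. From some time on, the last statement of Lemma \ref{Lem_Robust} applies. \qed

The construction also identifies the policies which an actor can imitate without losing admissibility. These policies need not be stabilizing themselves.

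\begin{Thm}\label{Thm_Closure}
Under the hypotheses of Theorem \ref{Thm_Main}, a measurable policy $g$ is a limit, locally in measure, of endpoints of training paths from $h^{-1}$ if and only if $g(x)$ belongs to the closure of $C(x)$ for a.e. $x\in\Omega$.
\end{Thm}
\textit{Proof}: Necessity follows from Lemma \ref{Lem_VI} along an a.e. convergent subsequence. For sufficiency, since $\mathcal C$ is open, $g$ can be approximated in measure on a compact set by constants $g_j$ on finitely many disjoint closed cubes $D_j$ with $D_j\times\{g_j\}\subset\mathcal C$.

Repeat the proof of Lemma \ref{Lem_Update} for each constant, with $G=\inte D$ and without the cost estimates. Only those estimates used the invertibility in the definition of a patch. Case 1 then produces a policy equal to $g_j+v$ on $K_0$. The cubes treated successively are disjoint, so later steps change the policy arbitrarily little on earlier cubes. \qed

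\section{Analysis of the Optimality Gap}
The problem is unconstrained in this section, so admissibility includes global stability. The comparison is now with $V^*$, and it covers all admissible policies, whether or not they can be reached from $h^{-1}$.

One classical fact is needed. If the common zero set of finitely many real analytic functions on $\R^N$ has dimension $N-1$, then its complement is disconnected. Indeed, such a set carries a nonzero fundamental class modulo two, \cite{BH}, and Alexander duality applies.

\begin{Thm}\label{Thm_Criterion}
Let $f$ be analytic, let the problem be unconstrained, and let Assumptions \ref{A_Adm} and \ref{A_Acc} hold. The following are equivalent.

a) The system has no wall of period one or two.

b) For every utility and every policy $h^{-1}$ admissible for it, the paths described in Theorem \ref{Thm_Main} exist with $V^*$ in place of $V^\sharp$.

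c) For every utility which has an admissible policy, and every compact $X$,
\[
\inf_{h\ \mathrm{admissible}}\int_XV_h\,dx=\int_XV^*\,dx.
\]
\end{Thm}
\textit{Proof}: Assume a). By Sard's theorem, for a.e. $x$ the closed set $\{u:f(x,u)=x\}$ is a countable union of submanifolds of codimension at least two. Its complement is connected, so $C(x)$ has full measure.

It follows by induction that the restricted and the ordinary iterates of VI agree a.e. If they agree a.e. at iteration $i$, then by Lemma \ref{Lem_Generic}, for a.e. $x$, they agree at $f(x,u)$ for a dense set of $u\in\R^m$ lying in $C(x)$. The infimum of an upper semicontinuous function over a dense set is its full infimum, so they agree a.e. at iteration $i+1$. Thus $V^\sharp=V^*$ a.e., and Theorem \ref{Thm_Main} gives b). Statement b) with $p=1$ gives c).

Now suppose that there is a wall of period $q\in\{1,2\}$. The set $\Pi_q$ is not the whole space, since $h^{-1}$ has no nonzero periodic orbit. So its complement has two distinct components $\mathcal O_1$ and $\mathcal O_2$. Select a $q$-step trajectory in each, and continue both with $h^{-1}$. Denote the results by $(x_k^\alpha,u_k^\alpha)$, $\alpha=1,2$.

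The selection can be made so that each of the states $x_i^\alpha$ with $i<q$ is nonzero and occurs only once in the two trajectories. By Baire's theorem, it suffices that none of the excluded equalities holds on an open set of selections. The state $x_i^\alpha$ is nowhere locally constant, by Lemma \ref{Lem_Generic}. This disposes of equality with zero or with a state of the other trajectory.

Suppose that $x_k^\alpha=x_i^\alpha$ on an open set, with $k>i$. Fixing the later inputs and using Lemma \ref{Lem_Generic} gives a continuous map $\Psi$ with $\Psi(f(z,u))=z$ on an open box of pairs $(z,u)$. Then $f(\cdot,u)$ is injective there, and it is open by invariance of domain. For $u'$ near $u$, one thus has $f(z,u')=f(z',u)$ for some $z'$, and applying $\Psi$ gives $z'=z$. So $B=0$ on the box, contradicting Lemma \ref{Lem_Generic}.

Take continuous functions $\zeta_i^\alpha\ge0$, equal to one near $x_i^\alpha$, whose supports are disjoint and contain neither the origin nor any other state of the two trajectories. Let
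\[
U_1(x,u)=\sum_{\alpha=1,2}\ \sum_{i<q}\zeta_i^\alpha(x)\,|u-u_i^\alpha|.
\]
Consider the utility $U_1+\lambda U$ with $\lambda>0$. The policy $h^{-1}$ is admissible for it, because $U_1$ vanishes for $x$ near the origin.

There are small closed balls $X_\alpha$ about $x_0^\alpha$, and constants $M,\eta>0$ independent of $\lambda$, with two properties. First, from $X_\alpha$ the inputs $u_0^\alpha,\dots,u_{q-1}^\alpha$ followed by $h^{-1}$ incur no $U_1$-cost, so $V^*\le\lambda M$ on $X_\alpha$. Second, every $q$-step trajectory from $X_\alpha$ with $U_1$-cost below $\eta$ belongs to $\mathcal O_\alpha$.

Let $h$ be any admissible policy. The map sending $x\ne0$ to its $q$-step trajectory under $h$ is continuous and avoids $\Pi_q$. Since $\R^n\setminus\{0\}$ is connected, the image misses $\mathcal O_1$ or $\mathcal O_2$. Therefore $V_h\ge\eta$ throughout $X_1$ or throughout $X_2$. For $\lambda<\eta/(2M)$,
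\[
\int_{X_1\cup X_2}(V_h-V^*)\,dx\ge\frac\eta2\min_\alpha\vol(X_\alpha),
\]
so c) fails. \qed

For the class of systems most common in ADP, it suffices to check the linearization at the origin.

\begin{Thm}\label{Thm_Affine}
Let $f(x,u)=f_0(x)+G(x)u$ be analytic, with $n\ge2$ and a controllable linearization at the origin. If the unconstrained problem has an admissible policy, then statements a), b), and c) of Theorem \ref{Thm_Criterion} hold.
\end{Thm}
\textit{Proof}: For $q=1$ put $z=y=x$. For $q=2$ put $z=(x,u_0)$ and $y=f(x,u_0)$. In both cases,
\[
\Pi_q=\{(z,u):G(y)u=x-f_0(y)\}.
\]
Suppose that it contains a hypersurface $\Sigma$.

If the projection of $\Sigma$ to $z$ is a submersion somewhere, then for an open set of $z$ the solutions $u$ form an affine space of codimension at most one. Hence $\rank[G(y),\,x-f_0(y)]\le1$ there, and by analyticity everywhere. At the origin, $B=G(0)$ therefore has rank one. Differentiating the $2\times2$ minors at $z=0$ shows that the range of $B$ contains that of $I-A$ if $q=1$, and that of $AB$ if $q=2$. Either way it is an $A$-invariant line, which contradicts controllability.

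Otherwise $\Sigma$ is tangent to all $u$-directions. There is then a hypersurface $\Sigma'$ of points $z$ on which $G(y)=0$ and $f_0(y)=x$. For $q=1$, this gives a nonzero state fixed under every policy. For $q=2$, the projection of $\Sigma'$ to $x$ lies in the null set $f_0(\{G=0\})$, so $\Sigma'$ is tangent to all $u_0$-directions. The two equalities then hold for some $x\ne0$ and an open set of $u_0$, hence for all $u_0$. This $x$ is periodic under every policy. Both conclusions contradict the existence of an admissible policy. \qed

Three examples show the limits of these results.

\textit{Both periods matter.} Identify $\R^2$ with $\mathbb C$, put $t=u-1$, and consider
\[
f(x,u)=e^{t+\mathrm{i}t^2}x\qquad\text{and}\qquad f(x,u)=-e^{t+\mathrm{i}t^3}x.
\]
Both systems are accessible in two steps from any $x\ne0$, and $h^{-1}=0$ is admissible for quadratic utilities. The first has the wall $t=0$ of period one. It has none of period two, because a return with $x\ne0$ requires both $t_0+t_1=0$ and $t_0^2\in\pi\mathbb Z$. Theorem \ref{Thm_Main} applies to it with $C(x)=(-\infty,1)$. The second has no nonzero equilibrium, but it has the wall $t_0+t_1=0$ of period two.

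\textit{Theorem \ref{Thm_Affine} fails for $n=1$.} Let $f=2\sin(\pi x/2)+u$ and $U=x^2+9u^2$. The deadbeat policy is admissible. Every admissible policy satisfies $F_h(x)<x$ for $x>0$. Near $x=1$ this gives
\[
V_h(x)\ge x^2+9\big(2\sin(\pi x/2)-x\big)^2,
\]
and the right side equals $10$ at $x=1$. The uncontrolled trajectory $1,2,0$ costs $5$, and $V^*$ is upper semicontinuous. So a gap persists on an interval.

\textit{The mean cannot be replaced by the maximum.} Let $f=x+u$ in $\R^2$ and $U=Q(x)+|u|^2$, where $Q(x)=|x|^2$ for $|x|\ge2$ and $Q\ge500$ on the unit circle. Let $X$ be the disk of radius $20$, and let $h$ be admissible. If $|F_h(x)|=1$ for some $x\in X$, then $V_h(x)\ge Q(x)+500$, while the deadbeat control costs at most $Q(x)+400$. Otherwise $|F_h|<1$ on $X$, by connectedness. Then $V_h\ge761$ at $|x|=20$, while the trajectory $x,x/2,0$ costs $700$. Hence $\sup_X(V_h-V^*)\ge61$.

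\section{Conclusions}
Admissible actors were analyzed for analytic, accessible systems with at least two states and an admissible initial policy. In the unconstrained problem, they approach the optimal mean cost for every utility exactly when there is no wall of period one or two. Without a wall of period two, and under open constraints, the best performance available to admissible training is the limit of a restricted stabilizing VI. It can be approached in the mean while the evolving system remains stable.

The construction uses the model, and it gives no bound on the Lipschitz constant of the actor or on its worst-case cost as the tolerance shrinks. Such bounds, and the exact attainable performance in the presence of a wall of period two, are not determined here.

\end{document}
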